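# Ambiguity Fingerprints: Forecasting Large-Budget Reference Profiles for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes floor of flow matching is not observable, so time-resolved diagnostics compare a model with a reference trained on much more data. We ask whether the losses of an $M$-sample reference can be predicted from $N$ samples alone. We determine the minimax exponents, for every fixed ratio $r=M/N>2$, when the reference is the exact minimizer of the empirical objective.

Its training loss, which bounds the floor from below, can be forecast with error $N^{-1/r+o(1)}$ for every distribution in every dimension, and this is optimal. For Gaussian mixtures with $K=N^\gamma$ components, the change in that loss has minimax error $K^{1-1/r}N^{-1+o(1)}$. Its validation loss, which bounds the floor from above, has normalized minimax error $(H/N)^{1/r}N^{o(1)}$ in high dimension, where $H$ measures how strongly test queries concentrate on a few training points. For arbitrary bounded data, the validation loss can be forecast in dimension $d\le c\log N$ but not in dimension $d\ge C\log N$.

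The main tool is an exact analogue, for arbitrary data in $\mathbb R^d$, of the frequency counts used to predict unseen species.

## 1 Introduction

Mei et al. [1] split the flow-matching loss at time $t$ into a Bayes floor, the velocity ambiguity profile $\mathcal A_v(t)$, and a reducible remainder. Because the floor is unknown, their practical diagnostic subtracts the loss of a large-budget reference. In their CIFAR-100 experiment the reference uses twenty times as many labeled examples as the model being diagnosed. The diagnostic therefore shows where more data would help only after that data has been collected.

This raises a question: *how accurately can the reference profile be predicted without the reference data?*

**Two references around the floor.** We study the exact minimizer of the empirical objective on $M$ samples. Its expected training loss $A_M$ and validation loss $L_M$ bracket the floor. Forecasts of these two numbers therefore give estimated bounds on the reducible error of any model whose loss has been measured.

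**Main results.** Predicting the number of distinct symbols in $rN$ draws from $N$ draws has normalized minimax error $N^{-1/r}$, up to logarithms, for $r\ge2$ [5]. That theory relies on repeated symbols and on a target that is a sum over symbols. Continuous data have no repeats, and the losses here couple all samples through a softmax. We show that the same exponent nevertheless governs $A_M$, with no assumption on the data. It governs $L_M$ once $N$ is replaced by an effective sample size, which can be of order one in high dimension.

**Contributions.**

1. **A spectrum and a fingerprint.** The gap between the floor and $A_M$ is exactly a missing-mass integral. Explicit nonnegative statistics estimate the binomial transform of the underlying measure without bias and with dimension-free variance (Theorem 2).
2. **Sharp forecasts of the training floor.** We find the minimax exponent over all distributions, over distributions with a given effective number of modes, and over Gaussian mixtures (Theorem 3).
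3. **Sharp forecasts of the validation loss.** We find the exponent in terms of hubness, and locate the dimension at which forecasting fails, up to a constant factor (Theorem 4).

## 2 Preliminaries

### 2.1 Flow Matching in Noise Units

Let $x_t=(1-t)a+t\varepsilon$ and $u_t=\varepsilon-a$, with $\varepsilon\sim\mathcal N(0,I_d)$. Fix $t\in(0,1)$ and put $b=(1-t)a/t$ and $y=x_t/t$. Then $y=b+\varepsilon$ and $u_t=y-b/(1-t)$. Every velocity loss is thus $(1-t)^{-2}$ times a squared error for predicting $b$ from $y$.

We drop this factor, write $a$ for the rescaled data, and call its law $P$. The floor becomes
$$\mathcal A=(1-t)^2\mathcal A_v(t)=\mathbb E\,|a-\mathbb E[a\mid y]|^2\le d .$$
Constants $C,c>0$ are absolute unless stated otherwise. In particular they do not depend on $t$ or $d$.

### 2.2 Reference Profiles

Let $W_a(y)$ be the $\mathcal N(a,I_d)$ density. For i.i.d. samples $a_1,a_2,\dots$ from $P$ and a finite nonempty index set $S$, write
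$$W_i=W_{a_i}(y),\qquad W_S=\sum_{i\in S}W_i,\qquad m_S(y)=\sum_{i\in S}\frac{W_i}{W_S}a_i .$$
The predictor $m_S$ minimizes the empirical objective on $S$. Its training loss at the query $y$ is
$$G_y(S)=\min_{v}\sum_{i\in S}W_i|a_i-v|^2=\sum_{\{i,j\}\subset S}|a_i-a_j|^2\frac{W_iW_j}{W_S},\qquad G_y(\emptyset)=0. \tag{1}$$
The *training floor* and the *validation loss* at budget $M$ are
$$A_M=\frac1M\,\mathbb E\int G_y([M])\,dy,\qquad L_M=\mathbb E\,|a-m_{[M]}(a+\varepsilon)|^2,$$
where $a$ is a fresh sample. Comparison with the Bayes predictor gives $A_M\le\mathcal A\le L_M$.

The *minimax error* of a target over a class of laws is the smallest worst-case mean absolute error of an estimator based on $N$ samples.

## 3 Ambiguity Spectrum and Fingerprint

### 3.1 Definition and Interpretation

At a query $y$, give sample $i$ the key $E_i/W_i$, where the $E_i$ are independent standard exponentials. Sort the indices by increasing key as $\sigma_1,\dots,\sigma_N$. The first member of a nonempty set $S$ is $i$ with probability $W_i/W_S$, and we say that it is *retrieved* from $S$. Put $S_l=\{\sigma_{l+1},\dots,\sigma_N\}$. Given $\sigma_1,\dots,\sigma_l$, the next index has the law of a retrieval from $S_l$.

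**Definition 1 (Ambiguity fingerprint).** For $1\le l\le N-1$, let
$$f_l=\int\mathbb E_\sigma\big[G_y(S_{l-1})-G_y(S_l)\big]\,dy .$$

Thus $f_l$ is the training loss that disappears when the $l$-th retrieved sample is deleted at every query. These statistics are nonnegative and sum to the total training loss.

We measure the effective number of modes by
$$K_N=\mathbb E\int\max_{i\le N}W_i\,dy\in[1,N].$$
This is the expected number of training points that nearest-neighbor search recovers from their own noisy versions. It is nondecreasing in $N$.

**Theorem 2 (Spectrum and fingerprint).** For every law $P$ on $\mathbb R^d$ there is a measure $\nu$ on $(0,1)$, of total mass $\mathcal A$, with the following properties.

(a) **Missing-mass formula.** For all $M\ge1$,
$$\mathcal A-A_M=\int(1-\lambda)^{M-1}\,\nu(d\lambda).$$

(b) **Unbiasedness.** For $1\le l\le N-1$,
$$\mathbb Ef_l=N\int\binom{N-1}{l}\lambda^l(1-\lambda)^{N-1-l}\,\nu(d\lambda).$$

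(c) **Dimension-free fluctuations.** For $1\le l\le N-1$,
$$\mathbb Ef_l\le CK_N\log N,\qquad \operatorname{Var}f_l\le Cl^4K_N\log^2N .$$
Also $\operatorname{Var}\sum_lf_l\le CN\log^2N$.

We call $\nu$ the *ambiguity spectrum*. A piece of ambiguity at frequency $\lambda$ behaves like a species of probability $\lambda$. In particular, $\mathcal A-A_M$ is completely monotone in $M$. The proof is in Appendix A.

### 3.2 Analytic Example: Separated Mixtures

Suppose $P$ mixes translates of a law with spectrum $\nu_0$, using weights $p_x$. Appendix C.2 shows that, as the translates move apart,
$$A_M\longrightarrow\sum_xp_x\int\big(1-(1-p_x\lambda)^{M-1}\big)\,\nu_0(d\lambda). \tag{2}$$
For a component much narrower than the noise, the training floor is approximately the uncorrected sample variance, which corresponds to a uniform $\nu_0$. With $K$ equal weights, (2) then gives a gap of $\frac KM\mathcal A\,(1-(1-1/K)^M)$. This is the scale $K\mathcal A_v(t)/M$ of the oracle benchmark in [1].

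## 4 Main Theoretical Results

Throughout, $N\ge8$, $2\le r=M/N\le\log N$, and $\ell=10\log N$. In asymptotic statements, $r$ is fixed and $M=\lceil rN\rceil$.

### 4.1 The Forecast Rule

Keeping each sample with probability $z\le1$ simulates a budget of about $zN$. Averaging over the subsample gives a polynomial $\widehat\Phi(z)$. Evaluating it at $z=r$ can amplify noise exponentially, so we expand in the reciprocal budget and truncate.

For $1\le K\le N$, take the Taylor polynomial of degree $\lfloor\ell\log K\rfloor$ of $\zeta\mapsto\widehat\Phi(1/\zeta)$ about $\zeta=\ell$. Let $\mathcal F_{r,K}[\widehat\Phi]$ be its value at $\zeta=1/r$.

### 4.2 Forecasting the Training Floor

For the training floor we use the Good–Toulmin series of the fingerprint,
$$\widehat\Phi_A(z)=-\frac1N\sum_{l=1}^{N-1}f_l\,(1-z)^l .$$

**Theorem 3 (Training floor).**

(a) **Upper bound.** For every $d$ and every $P$ with $K_N\le K\le N$,
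$$\mathbb E\big|\mathcal F_{r,K}[\widehat\Phi_A]-(A_M-A_N)\big|\le C(\log N)^{12}\,\frac{K^{1-1/r}}N .$$

(b) **Sharpness.** Fix $d$, $r>2$ and $\gamma\in(0,1]$, and let $K=N^\gamma$. The minimax error for $A_M-A_N$ over $\{P:K_N\le K\}$ is $K^{1-1/r}N^{-1+o(1)}$. The same holds over mixtures of at most $K$ Gaussians with a fixed common covariance $s^2I_d$, $s>0$. The lower bound persists if the means are known and the labels are observed.

(c) **No assumptions.** For every $P$ in every dimension, $A_M$ can be estimated with error $C(\log N)^{12}N^{-1/r}$. For fixed $r>2$ and $d$, the minimax error over all $P$ is $N^{-1/r+o(1)}$.

Part (a) can be far below $N^{-1/2}$, because the sampling noise of the floor cancels in the difference. Relative to the parametric scale $K/N$, the forecast becomes more accurate as the number of modes grows.

### 4.3 Forecasting the Validation Loss

For a function $h$ on subsets of a finite set $T$, and for complex $z$, put
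$$\mathsf E_z^Th=\sum_{S\subset T}z^{|S|}(1-z)^{|T|-|S|}h(S).$$
Assign loss zero to the empty set. The subsampled leave-one-out loss is
$$\widehat\Phi_L(z)=\frac1N\sum_{i=1}^N\int W_i\;\mathsf E_z^{[N]\setminus\{i\}}\,|a_i-m_S(y)|^2\,dy .$$

Let $\mathrm{col}_m$ be the probability that two independent fresh queries retrieve the same index from one sample of size $m$. Define the *hubness*
$$H_N=\max_{m\le N}m\cdot\mathrm{col}_m\in[1,N].$$

**Theorem 4 (Validation loss).** Consider laws on $\mathbb R^d$ whose support has diameter at most $B$.

(a) **Upper bound.** If $H_N\le H\le N$, then
$$\mathbb E\big|\mathcal F_{r,N/H}[\widehat\Phi_L]-L_M\big|\le CB^2(\log N)^{14}\,(H/N)^{1/r}.$$

(b) **Low dimension.** Every law on $\mathbb R^d$ has $H_N\le C^d$. Hence, for fixed $r$ and $d\le c\log N$, the minimax error is $o(B^2)$.

For the remaining parts, assume $\min(d,B^2)\ge C\log N$.

(c) **Sharpness.** Fix $r>2$ and $\gamma\in(0,1)$, and let $H=N^{1-\gamma}$. The minimax error for $L_M$ over $\{P:H_N\le H\}$ is $B^2(H/N)^{1/r}N^{o(1)}$.

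(d) **High dimension.** With no restriction on hubness, the minimax error is at least $cB^2$ for all large $N$.

The two references differ in how far one sample can reach. Adding a sample changes the total training loss by $O(\log N)$. In high dimension, that same sample can become the nearest neighbor of a constant fraction of all test queries.

## 5 Related Work

**Unseen species and property estimation.** Good and Toulmin [2] introduced the alternating series for species prediction, and Efron and Thisted [3] developed its Euler resummation. Our forecast rule is a resummation of this kind. Orlitsky, Suresh and Wu [4] found the $N\log N$ prediction horizon. The closest result is the species exponent of Polyanskiy and Wu [5]. We adapt their complex-analytic approach and their use of Laguerre polynomials for lower bounds. Hao and Orlitsky [6] treat additive properties of discrete distributions, and Eriksson [7] allows each observation to be a set of species. Theorems 2–4 give sharp exponents for non-additive losses of continuous data, without binning or smoothness.

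**Loss floors and learning curves.** Raju and Zhang [8] describe the population floor through Fisher geometry. Biroli et al. [9] analyze when the empirical minimizer memorizes. Goldfeld et al. [10] study plug-in estimation under Gaussian smoothing, with constants exponential in the dimension. Kong and Valiant [11] estimate the best linear prediction error from too few samples to attain it. Zheng, Achanta and Benjamini [12] use a moment representation to extrapolate classification accuracy to more classes.

**Resampling and nearest neighbors.** The quantity $A_M$ is an average of Dirichlet forms of iterated importance resampling kernels. Laitinen and Vihola [13] prove monotonicity and convexity in the number of proposals for the corresponding covariances. Theorem 2(a) fixes the sign of differences of every order. The Laplace identity in its proof is standard for normalized random measures [14]. Geometric weights from subsampling appear in bagged nearest-neighbor rules [15]. The cone argument for Theorem 4(b) adapts Stone's [16], and hubs in high dimension were studied in [17].

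## 6 Conclusion

The training floor of a larger dataset can be forecast at the unseen-species exponent for every distribution and in every dimension. The validation loss has the same exponent with effective sample size $N/H$. Of the two references that bracket the velocity ambiguity profile, only the lower one can always be predicted.

**Limitations.** The validation results concern the exact empirical minimizer, not a trained network. The upper and lower bounds match in the exponent, and the logarithmic factors are not optimized. The refined forecasts take a bound on $K_N$ or $H_N$ as input. We do not analyze numerical evaluation of the integrals, and we report no experiments.

# Appendix

**Appendix roadmap.** Appendix A proves Theorem 2. Appendix B proves the forecast guarantees and the hubness bound. Appendix C proves sharpness.

We use the Efron–Stein inequality in the following form. If $X$ is a function of independent samples and $X^{(i)}$ does not depend on sample $i$, then $\operatorname{Var}X\le\sum_i\mathbb E|X-X^{(i)}|^2$.

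## A Proof of Theorem 2

**Step 1: The spectrum.** For $s\ge0$ define
$$\Psi_y(s)=\mathbb E\big[1-e^{-sW_a(y)}\big],\qquad V_y(s)=\min_v\mathbb E\big[W_a(y)e^{-sW_a(y)}|a-v|^2\big].$$
The map $\Psi_y$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. The pairwise formula for a variance gives
$$\tfrac12\mathbb E\big[|a_1-a_2|^2W_1W_2e^{-s(W_1+W_2)}\big]=\Psi_y'(s)V_y(s).$$
Since $W_a(y)|a-y|^2$ is bounded, $V_y$ is finite, continuous and nonincreasing, and it tends to zero. Also $\int V_y(0)\,dy=\mathcal A$.

By dominated convergence, the function
$$T(\lambda)=\int V_y\big(\Psi_y^{-1}(\lambda)\big)\,dy$$
decreases continuously from $\mathcal A$ to $0$ on $[0,1)$. Define $\nu$ by $\nu((\lambda,1))=T(\lambda)$. If $P$ is not a point mass, then $V_y>0$, so
$$\nu((\lambda,1))>0\quad\text{for every }\lambda<1. \tag{3}$$

Insert $1/W_S=\int_0^\infty e^{-sW_S}ds$ into (1). For $M\ge2$, independence and Tonelli's theorem give
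$$A_M=(M-1)\iint\Psi_y'V_y(1-\Psi_y)^{M-2}\,ds\,dy=(M-1)\int_0^1T(\lambda)(1-\lambda)^{M-2}d\lambda .$$
The right side equals $\int(1-(1-\lambda)^{M-1})\,d\nu$. Since $A_1=0$, this proves (a).

For $X\sim\mathrm{Bin}(N,z)$, size-biasing then gives
$$\mathbb E[XA_X]=Nz\int\big(1-(1-z\lambda)^{N-1}\big)\,d\nu . \tag{4}$$

**Step 2: Subsampling.** Let $S$ contain each index independently with probability $z\in(0,1]$, and let $I$ be its first member in the order $\sigma$. By (1),
$$G_y(S)=\tfrac12\mathbb E_\sigma\sum_{i\in S}W_i|a_i-a_I|^2 .$$
Given $\sigma$, we have $I=\sigma_{l+1}$ with probability $z(1-z)^l$. On that event each later index belongs to $S$ with probability $z$. Since $\sigma_{l+1}$ is a retrieval from $S_l$,
$$\mathbb E_S\int G_y(S)\,dy=z\sum_{l=0}^{N-1}z(1-z)^l\int\mathbb E_\sigma G_y(S_l)\,dy=z\sum_{l=1}^{N-1}f_l\big(1-(1-z)^l\big).$$
The expectation of the left side is (4). Dividing by $z$ and comparing coefficients of $(1-z)^l$ proves (b).

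**Step 3: Truncation.** Let $\Delta=16\log N$ and $D_{ij}=\min(|a_i-a_j|^2,\Delta)$. Define $\widetilde G_y$ and $\widetilde f_l$ by using $D_{ij}$ in the pair sum of (1).

We have $W_iW_j/W_S\le\sqrt{W_iW_j}$ and $\int\sqrt{W_iW_j}\,dy=e^{-|a_i-a_j|^2/8}$. Also $(x-\Delta)_+e^{-x/8}\le3N^{-2}$. Therefore
$$\int\max_S\big(G_y(S)-\widetilde G_y(S)\big)\,dy\le2,\qquad\text{so}\qquad|f_l-\widetilde f_l|\le2 .$$

For a nonnegative weight vector $w$ of total $Z$, let $g(w)=w^\top Dw/(2Z)$ and $\bar w=w/Z$. Then
$$\partial_jg=(D\bar w)_j-\tfrac12\bar w^\top D\bar w,\qquad 
\partial_i\partial_jg=\frac{D_{ij}-(D\bar w)_i-(D\bar w)_j+\bar w^\top D\bar w}{Z}.$$
It follows that
$$|\partial_jg|\le\Delta,\qquad|\partial_i\partial_jg|\le2\Delta/Z. \tag{5}$$

Put $X_l=\widetilde G_y(S_{l-1})-\widetilde G_y(S_l)$. By (5), $|X_l|\le\Delta W_{\sigma_l}$, so $\mathbb Ef_l\le\Delta K_N+2$. Deleting one sample changes $\int\widetilde G_y([N])\,dy$ by at most $\Delta$. Efron–Stein then gives $\operatorname{Var}\sum_lf_l\le CN\log^2N$.

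**Step 4: Deleting one sample.** Let $W_*=\max_jW_j$ and $\omega=W_*/W_{[N]}$. If $S$ omits at most $k$ indices, then $W_{[N]}\le(k+1)\max(W_S,W_*)$. Equivalently,
$$\min(1,W_*/W_S)\le(k+1)\,\omega. \tag{6}$$
Delete sample $i$, keeping $\Delta$ and the other keys. Let $X_l'$ be the resulting $l$-th increment. There are two cases.

*The index $i$ equals $\sigma_k$ for some $k\le l$.* Given $S_{k-1}$, this has probability at most $W_i/W_{S_{k-1}}$. Both increments delete a member of $S_{k-1}$, so each is at most $\Delta\min(W_*,W_{S_{k-1}})$ in absolute value. By (6), the contribution to $\mathbb E_\sigma|X_l-X_l'|$ is at most $2k\Delta W_i\omega$.

*The index $i$ lies in $S_l$.* Then $X_l-X_l'$ is the mixed second difference of $\widetilde G_y$ at $U=S_l\setminus\{i\}$ in the indices $i$ and $\sigma_l$. By (5) and (6), its absolute value is at most
$$2\Delta W_i\min(1,W_*/W_U)\le2(l+2)\Delta W_i\omega .$$

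Summing the cases, the deletion changes $\widetilde f_l$ by at most $8l^2\Delta\int W_i\omega\,dy$. This integral is at most one, so
$$\operatorname{Var}\widetilde f_l\le64l^4\Delta^2\,\mathbb E\sum_i\int W_i\omega\,dy=64l^4\Delta^2K_N .$$
Together with $|f_l-\widetilde f_l|\le2$, this proves (c). ∎

## B Proofs of the Upper Bounds

Write $\delta=1-|1-z|$.

### B.1 Two Analytic Lemmas

**Lemma 5 (Extrapolation).** Let $\Phi$ be analytic on $\operatorname{Re}z>0$, let $\widehat\Phi$ be a random polynomial, and let $1\le K\le N$. Suppose that

- $|\Phi(z)|\le u$ whenever $\operatorname{Re}z\ge1/(2\ell)$ and $|z|\le2\ell$;
- $\mathbb E|\widehat\Phi(z)-\Phi(z)|\le uK^{-1/2}$ whenever $\delta\ge1/(4\ell^3)$.

Then $\mathbb E|\mathcal F_{r,K}[\widehat\Phi]-\Phi(r)|\le C\ell^2uK^{-1/r}$.

*Proof.* Put $z=1/\zeta$, and consider circles about $\zeta=\ell$ with radii
$$\rho_0=\ell-\tfrac12-\tfrac1\ell\;<\;\rho=\ell-\tfrac1r\;<\;\rho_1=\ell-\tfrac1{2\ell}.$$
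On the disk of radius $\rho_1$ we have $\operatorname{Re}z\ge1/(2\ell)$ and $|z|\le2\ell$, so the first hypothesis applies. On the circle of radius $\rho_0$,
$$1-|1-z|^2=\frac{2\operatorname{Re}\zeta-1}{|\zeta|^2}\ge\frac1{2\ell^3},$$
so the second applies.

Let $m=\lfloor\ell\log K\rfloor\le\ell^2$. Cauchy's coefficient formula bounds the expected error by
$$u\sum_{k>m}(\rho/\rho_1)^k+uK^{-1/2}\sum_{k\le m}(\rho/\rho_0)^k .$$
Since $1-\rho/\rho_1\ge\frac1{\ell r}-\frac1{2\ell^2}\ge\frac1{2\ell^2}$, the first sum is at most $C\ell^2K^{-1/r}$. Since $\rho/\rho_0-1\le\frac1\ell(\frac12-\frac1r)+C\ell^{-2}$, the second is at most $C\ell^2K^{1/2-1/r}$. ∎

**Lemma 6 (Binomial versus exponential).** For $\delta>0$, $\lambda\in[0,1]$, and integers $m\ge4$ and $0\le j\le3$,
$$\big|(1-z\lambda)^{m-j}-e^{-mz\lambda}\big|\le C(\lambda+m\lambda^2)e^{-m\delta\lambda}.$$

*Proof.* We have $|z|\le2$ and $\operatorname{Re}z\ge\delta$. The numbers $1-z\lambda=(1-\lambda)+\lambda(1-z)$ and $e^{-z\lambda}$ both have modulus at most $e^{-\delta\lambda}$, and they differ by at most $C\lambda^2$. By telescoping, their $(m-j)$-th powers differ by at most $Cm\lambda^2e^{-m\delta\lambda}$. Replacing $m-j$ by $m$ in the exponential costs at most $C\lambda e^{-m\delta\lambda}$. ∎

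### B.2 Proof of Theorem 3(a)

**Step 1: Size of the spectrum.** Apply Theorem 2 with $l=1$ to a sample of size $2\le m\le N$. This gives
$$m(m-1)\int\lambda(1-\lambda)^{m-2}d\nu\le CK\ell .$$
Let $0<x\le N$. For $\lambda\le1/2$, use $e^{-2\lambda}\le1-\lambda$ and take $m=2+\lfloor x/2\rfloor$. For $\lambda>1/2$, use $e^{-x\lambda}\le Cx^{-2}$ and take $m=2$. Together these give
$$Q(x):=\int\lambda e^{-x\lambda}\,d\nu\le\frac{CK\ell}{x^2}. \tag{7}$$

**Step 2: The analytic target.** Let $\Phi(z)=\int(e^{-N\lambda}-e^{-Nz\lambda})\,d\nu$. In the first region of Lemma 5,
$$|\Phi(z)|\le|z-1|\,N\,Q\big(N/(2\ell)\big)\le C\ell^4K/N .$$
Theorem 2(a) and Lemma 6 at $z=1$ give
$$|\Phi(r)-(A_M-A_N)|\le CQ(N/2)\le CK\ell/N^2 .$$

**Step 3: Bias and variance.** By Theorem 2(b),
$$\mathbb E\widehat\Phi_A(z)=\int\big((1-\lambda)^{N-1}-(1-z\lambda)^{N-1}\big)\,d\nu .$$
By Lemma 6 and (7), this is within $C\delta^{-1}Q(N\delta/2)\le CK\ell/(\delta^3N^2)$ of $\Phi(z)$. By Theorem 2(c), the standard deviation of $\widehat\Phi_A(z)$ is at most
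$$\frac{C\ell\sqrt K}{N}\sum_ll^2(1-\delta)^l\le\frac{C\ell\sqrt K}{\delta^3N}.$$
Lemma 5 therefore applies with $u=C\ell^{10}K/N$. ∎

### B.3 Proof of Theorem 4(a)

**Step 1: Two retrievals.** Give every sample two keys $\kappa_j,\kappa_j'$, using independent exponentials. Let $I(S)$ and $I'(S)$ be the first members of $S$ in the two orders. Then
$$|a-m_S(y)|^2=\mathbb E_{\rm keys}\big\langle a-a_{I(S)},\,a-a_{I'(S)}\big\rangle. \tag{8}$$

Fix the keys. Each attainable value of $(I,I')$ corresponds to requiring $k\le2$ given indices to be present and some $q$ given indices to be absent. The empty set is the case $k=0$. The weight of this event under $\mathsf E_z$ is $z^k(1-z)^q$, whose modulus is at most $4\delta^{-2}\cdot\delta^k(1-\delta)^q$. Hence
$$|\mathsf E_zh|\le4\delta^{-2}\,\mathsf E_\delta|h|\qquad\text{if $h(S)$ depends only on }(I(S),I'(S)). \tag{9}$$

**Step 2: The analytic target.** Let $(a,y)$ be a fresh test pair. Given $y$, the triples $(a_j,\kappa_j,\kappa_j')$ are i.i.d. Let $\lambda_{ij}$ be the conditional probability that a further triple has $\kappa<\kappa_i$ or $\kappa'<\kappa_j'$. Define signed measures on $[0,1]$ by
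$$\mu_1(\cdot)=\mathbb E\big[|a-a_1|^2;\ \lambda_{11}\in\cdot\big],$$
$$\mu_2(\cdot)=\mathbb E\big[\langle a-a_1,a-a_2\rangle;\ \kappa_1<\kappa_2,\ \kappa_2'<\kappa_1',\ \lambda_{12}\in\cdot\big].$$
Write $(m)_1=m$ and $(m)_2=m(m-1)$. By (8), a $z$-subsample of $m\ge2$ points has expected loss
$$\sum_{k=1}^2(m)_kz^k\int(1-z\lambda)^{m-k}\,d\mu_k. \tag{10}$$
At $z=1$ this is $L_m$. At $m=N-1$ it is $\mathbb E\widehat\Phi_L(z)$, also for complex $z$, since both are polynomials.

With the inner products replaced by one, the two terms of (10) at $z=1$ are probabilities. Thus $(m)_k\int(1-\lambda)^{m-k}d|\mu_k|\le B^2$. Take $m=\lceil1/\lambda\rceil+1$ for $\lambda\le1/2$, and use $|\mu_k|([0,1])\le B^2$ otherwise. This gives $|\mu_k|([0,\lambda])\le CB^2\lambda^k$, and therefore
$$\int\lambda^je^{-x\lambda}\,d|\mu_k|\le CB^2x^{-k-j}\qquad(x>0,\ j=0,1,2).$$

Let $\Phi(z)=\sum_k(Nz)^k\int e^{-Nz\lambda}d\mu_k$. The last display and Lemma 6 give
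$$|\Phi(z)|\le CB^2\Big(\frac{|z|}{\operatorname{Re}z}\Big)^2,\qquad|\mathbb E\widehat\Phi_L(z)-\Phi(z)|\le\frac{CB^2}{N\delta^4},\qquad|\Phi(r)-L_M|\le\frac{CB^2}M .$$

**Step 3: Variance.** Delete sample $N$ from the sum $N\widehat\Phi_L(z)$. By (8) and (9), its own term has modulus at most $4B^2\delta^{-2}$.

For $i<N$, the subsampled loss changes by $z\,\mathsf E_z^{[N-1]\setminus\{i\}}$ applied to the difference between the losses of $S\cup\{N\}$ and $S$. With the keys fixed, the corresponding difference of inner products depends only on $(I(S),I'(S))$. It is at most $2B^2$ in absolute value, and it vanishes unless $N$ is first in $S\cup\{N\}$ in one of the orders. By (9), term $i$ changes by at most $CB^2\delta^{-2}\xi_i$, where
$$\xi_i=\mathsf E_\delta^{[N-1]\setminus\{i\}}\int W_i\frac{W_N}{W_N+W_S}\,dy\le1 .$$

Exchangeability gives $\mathbb E\xi_1^2\le\mathbb E\xi_1=\mathbb E(1+|S|)^{-1}\le C/(N\delta)$.

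To bound $\mathbb E\xi_1\xi_2$, remove indices $1$ and $2$ from $S$, which can only increase both factors. Given $a_3,\dots,a_N$, the new factors are independent. Each has mean $\mathsf E_\delta\,\mathrm{sh}(S)$, where the *share* $\mathrm{sh}(S)$ is the probability that a fresh query retrieves $N$ from $S\cup\{N\}$. If $|S|+1=m$, then $\mathbb E\,\mathrm{sh}(S)^2=\mathrm{col}_m/m\le H/m^2$. Jensen's inequality gives
$$\mathbb E\xi_1\xi_2\le H\,\mathbb E\big(1+\mathrm{Bin}(N-3,\delta)\big)^{-2}\le\frac{CH}{(N\delta)^2}.$$

Hence $\mathbb E(\sum_i\xi_i)^2\le CH\delta^{-2}$, and Efron–Stein gives
$$\operatorname{Var}\widehat\Phi_L(z)\le CB^4\delta^{-6}H/N .$$
Lemma 5 applies with $K=N/H$ and $u=CB^2\ell^{12}$. ∎

### B.4 Proof of Theorem 4(b)

**Step 1: A softmax version of Stone's lemma.** We claim that for any points $a_0,\dots,a_m\in\mathbb R^d$,
$$\sum_{i=1}^m\int W_i\,\frac{W_0}{W_0+W_{[m]\setminus\{i\}}}\,dy\le C^d. \tag{11}$$
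Translate so that $a_0=0$. At each $y$, let $i_*$ maximize $W_i$ over $[m]$. Every other term has denominator at least $W_{[m]}/2$. Those terms sum to at most $2W_0$, which integrates to $2$.

Cover $\mathbb R^d$ by $C^d$ cones within which any two nonzero vectors have cosine at least $3/4$. In each cone, mark a point of least norm among those of norm at least $\sqrt d$, if there is one. Each marked index contributes at most one to (11).

Suppose $i_*$ is unmarked, and put $\varrho=|a_{i_*}|$ and $v=|y-a_{i_*}|$. We show that its fraction in (11) is at most $e^{d+\sqrt d(v-\varrho/4)}$. This is trivial if $\varrho<\sqrt d$. Otherwise its cone contains a marked point $a_j$ with $\sqrt d\le|a_j|\le\varrho$, and
$$\log(W_0/W_j)=\tfrac12|a_j|^2-\langle y,a_j\rangle\le|a_j|(v-\varrho/4).$$
The fraction is at most $\min(1,W_0/W_j)$, which gives the bound.

Since $\varrho\ge|y|-v$, the term of $i_*$ is at most
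$$e^{d-v^2/2+5\sqrt d\,v/4}\,e^{-\sqrt d|y|/4}\le e^{2d}e^{-\sqrt d|y|/4}.$$
Its integral is $e^{2d}\,d!\,(4/\sqrt d)^d$ times the volume of the unit ball, and this product is at most $C^d$. This proves (11).

**Step 2: Second moments.** Take $a_1,\dots,a_m$ i.i.d. in (11). By symmetry, the expected share of any fixed $a_0$ against $m-1$ random competitors is at most $C^d/m$.

Split the competitors into two nearly equal groups. The share against all of them is at most the share against either group, and the two group shares are independent given $a_0$. The second moment of the share is therefore at most $(2C^d/m)^2$. Thus $m\cdot\mathrm{col}_m\le4C^{2d}$.

For $d\le c\log N$ and large $N$ we get $H_N\le\sqrt N$, and part (a) finishes the proof. ∎

## C Proofs of the Lower Bounds

Here implied constants may depend on $r$ and on a small fixed $\alpha>0$. In C.2 they may also depend on $d$ and $s$.

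### C.1 Two Indistinguishable Priors

Let $n=N^{\gamma+o(1)}=o(N)$ and $k=\lceil\log n/\log(1+2\alpha)\rceil$. The Laguerre polynomial $\mathrm{La}_k$ satisfies [18]
$$|e^{-x/2}\mathrm{La}_k(x)|\le1\quad(x\ge0),\qquad\int_0^\infty e^{-wx}\mathrm{La}_k(x)\,dx=\frac{(w-1)^k}{w^{k+1}}\quad(\operatorname{Re}w>0).$$
On $\theta\ge0$ define
$$\pi_0(\theta)=\alpha e^{-\alpha\theta},\qquad\pi_1(\theta)=\pi_0(\theta)\big(1+e^{-\alpha\theta}\mathrm{La}_k(2\alpha\theta)\big).$$
Then $0\le\pi_1\le2\pi_0$, and
$$\psi(z):=\int e^{-z\theta}(\pi_1-\pi_0)\,d\theta=\frac{\alpha z^k}{(z+2\alpha)^{k+1}},\qquad\psi'(z)=\frac{\alpha z^{k-1}(2\alpha k-z)}{(z+2\alpha)^{k+2}}.$$
Since $\psi(0)=0$, both are probability densities.

**Separation.** Put
$$\beta=\frac{\log\big(1+2\alpha/(r(1-\alpha))\big)}{\log(1+2\alpha)}.$$
This tends to $1/r$ as $\alpha\to0$, so we may assume $\beta<1/2$. For large $N$, the formulas above give
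$$\psi'\ge0\text{ on }[0,r],\qquad\psi'\le Ck/n\text{ on }[0,1],\qquad\min(\psi,\psi')\ge cn^{-\beta}\text{ on }[r(1-\alpha),r]. \tag{12}$$

**Indistinguishability.** Let $q_b$ be the law of a Poisson variable whose mean is drawn from $\pi_b$. Then $q_0(j)=\alpha(1+\alpha)^{-j-1}$, and $q_1-q_0$ has generating function $\psi(1-x)$. On the circle $|x|^2=1+2\alpha$ we have $|1+2\alpha-x|=|x|\,|1-x|$. Parseval's identity on this circle gives
$$\sum_j\big(q_1(j)-q_0(j)\big)^2(1+2\alpha)^j=\tfrac\alpha2(1+2\alpha)^{-k-1}.$$
Hence $\chi^2(q_1\|q_0)\le1/(2n)$. The $n$-fold products have total variation distance at most $\frac12\sqrt{e^{1/2}-1}<\frac12$.

In both constructions below, $\theta_1,\dots,\theta_n$ are i.i.d. from $\pi_b$, and site $x$ receives mass $p_x=\theta_x/N$. Then $\sum_xp_x\to0$ in probability. On the vanishing event $\sum_xp_x>1/4$, define $P$ arbitrarily.

Given the counts at the $n$ sites, the law of the labeled sample will not depend on $\theta$. These multinomial counts are within total variation $\sum_xp_x$ of independent Poisson counts. Indeed, the two laws agree given their total, and $\mathrm{TV}(\mathrm{Bin}(N,p),\mathrm{Poi}(Np))\le p$ [19]. The two priors thus induce sample laws at distance at most $\frac12+o(1)$.

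Suppose that under prior $b$, with probability $1-o(1)$, the law $P$ lies in the class and the target is within $\eta/4$ of a number $c_b$, where $|c_1-c_0|\ge\eta$. Any estimator yields a test by choosing the nearer $c_b$. This test errs with probability at least $\frac14-o(1)$ under one of the priors. The minimax error is therefore at least $c\eta$.

### C.2 Proof of Theorem 3(b) and (c)

**Step 1: Upper bounds.** Points in a ball of radius $\varrho$ satisfy $\int\max_iW_i\,dy\le C(1+\varrho)^d$. The largest of $N$ Gaussian deviations has $d$-th moment at most $C(\log N)^{d/2}$. A $K$-component mixture therefore has
$$K_N\le\min\{N,\;CK(\log N)^{d/2}\}.$$
Part (a) now gives both upper bounds in (b).

**Step 2: Construction.** Let $n=\lfloor N^\gamma/\log N\rfloor$. Use Gaussian components $x=0,\dots,n$, with $p_0=1-\sum_{x\ge1}p_x$. With probability $1-o(1)$,
$$K_N\le\sum_{x\ge1}\theta_x+C(\log N)^{d/2}\le N^\gamma ,$$
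so the mixture belongs to both classes.

Let $U_x$ be the set of sample indices with label $x$. The two formulas in (1) give
$$0\le\int\Big(G_y([M])-\sum_xG_y(U_x)\Big)dy\le\sum|a_i-a_j|^2e^{-|a_i-a_j|^2/8},$$
where the last sum runs over pairs with different labels. Its expectation tends to zero as the means separate, uniformly in the weights. Together with (4), this proves (2).

Fix the means so far apart that (2) holds within $1/N$ at both budgets $N$ and $M$. Here $\nu_0$ is the spectrum of one Gaussian component.

**Step 3: Separation.** Apply (7) to a single Gaussian. Component $0$ contributes at most
$$M\int\lambda e^{-(N-1)\lambda/2}d\nu_0\le N^{-1+o(1)}$$
to $A_M-A_N$. Applying Lemma 6 at $z=1$ to the other components gives
$$N(A_M-A_N)=\sum_{x=1}^nh(\theta_x)+O(N^{o(1)}),\qquad h(\theta)=\theta\int\big(e^{-\lambda\theta}-e^{-r\lambda\theta}\big)d\nu_0 .$$
By (3) and (12),
$$\int h\,(\pi_1-\pi_0)\,d\theta=\int\big(\psi'(r\lambda)-\psi'(\lambda)\big)\,d\nu_0\ge cn^{-\beta}.$$
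Under either prior, the sum has standard deviation $O(\sqrt n)=o(n^{1-\beta})$. By C.1, the minimax error is at least $cn^{1-\beta}/N$. Since $\alpha$ is arbitrarily small, (b) follows.

**Step 4: Arbitrary distributions.** By Theorem 2(c), $N^{-1}\sum_lf_l$ estimates $A_N$ with error at most an absolute constant times $N^{-1/2}\log N$. Adding it to the forecast with $K=N$ gives the upper bound in (c). Subtracting it from any estimator of $A_M$ and applying (b) with $\gamma=1$ gives the lower bound. ∎

### C.3 Proof of Theorem 4(c) and (d)

**Step 1: Construction.** Since $d\ge C\log N$, there are unit vectors $e_1,\dots,e_{N^3}$ in $\mathbb R^{\lfloor d/2\rfloor}$ with pairwise inner products at most $1/4$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $R^2=B^2/20$. The law $P$ consists of the following points:

- *hubs* $R(e_x,0)$ for $x\le n$, with masses $p_x$;
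- *leaves* $R(e_x,2e_j)$ for $x\le n$ and $j\le N^3$, equally weighted with total mass $1/2$;
- the origin, with the remaining mass, which is at least $1/4$.

The diameter is at most $B$. Cluster $x$ consists of hub $x$ and the leaves with first index $x$. In units of $R^2$, the squared distances are as follows.

| Test point | Own hub | Origin | Other hubs | Leaves |
|---|---|---|---|---|
| hub | $0$ | $1$ | $\ge3/2$ | $\ge4$ |
| leaf | $4$ | $5$ | $\ge11/2$ | $\ge6$ if the second index differs |

Consider a training set of size $m\le M$. Outside an event of probability $(3/4)^m+m/N^3$, it contains the origin and no leaf that shares a second index with the test point $a$. The training location $a^\circ$ nearest to $a$ is then its own hub if that is present, and the origin otherwise.

For every other training location $a'$, the variable $\log(W_{a'}/W_{a^\circ})(a+\varepsilon)$ is Gaussian, with mean at most $-R^2/4$ and variance at most $20R^2$. Retrieval therefore misses $a^\circ$ with probability at most $2Me^{-cR^2}\le N^{-2}$. It follows that
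$$\frac{L_M}{R^2}=2+\sum_{x=1}^n\Big(\frac1{2n}+p_x\Big)(1-p_x)^M+O(1/N). \tag{13}$$

**Step 2: Hubness.** For (c), take $n=\lceil N^\gamma\log N\rceil$. Outside the exceptional events of Step 1, two queries retrieve the same index only if they choose the same copy of the origin or come from the same cluster. If $X$ is the number of copies of the origin, the first event has probability at most $\mathbb E[X^{-1};X\ge1]\le8/m$. Hence, with prior probability $1-o(1)$,
$$H_N\le C+N\sum_x\Big(\frac1{2n}+p_x\Big)^2\le\frac{CN}n\le N^{1-\gamma}.$$

**Step 3: Separation.** By (13) and Lemma 6,
$$\frac{L_M}{R^2}=2+\frac1n\sum_xh(\theta_x)+O(1/N),\qquad h(\theta)=\Big(\frac12+\frac{n\theta}N\Big)e^{-r\theta}.$$
The two prior means of $h$ differ by $\frac12\psi(r)-\frac nN\psi'(r)$. This is at least $cn^{-\beta}$ by (12), because $\psi'(r)\le Ck\psi(r)$ and $nk=o(N)$. The average has standard deviation $O(n^{-1/2})=o(n^{-\beta})$.

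By C.1, the minimax error is at least $cB^2n^{-\beta}$. Letting $\alpha\to0$ and using part (a) proves (c).

**Step 4: A single hub.** For (d), take $n=1$ and compare $p_1=0$ with $p_1=1/N$. The two sample laws have total variation distance at most $1-(1-1/N)^N\le3/4$. By (13), their validation losses differ by at least
$$\big(\tfrac12(1-e^{-2})-o(1)\big)R^2 .$$
The testing argument of C.1, applied to these two laws, gives minimax error at least $cB^2$. ∎
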